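# The limits of multi-walker chains: a fourth-power threshold for local community detection

Claude

*Autonomous unpublished manuscript*

**Abstract** Multi-walker methods let walkers react to one another so that the group stays in the community of a query node. We determine how much any such interaction can achieve in the stochastic block model with two equal communities, constant mean degree $d$ and constant edge correlation $\lambda\in(0,1)$. We assume the Kesten–Stigum condition $d\lambda^2>1$, under which the communities can be detected from the whole network. We prove that deciding better than chance whether a given node belongs to the community of the query requires reading $n^{\gamma+o(1)}$ adjacency lists, where $\gamma=\min\{1,\ln d/(2\ln(d\lambda^2))\}$, and that this many suffice. A polynomial saving over reading the whole network is therefore possible exactly when $d\lambda^4>1$. For every budget $n^\nu$ with $0<\nu<1$, we also find the exponent of the largest surplus of community members that a group can collect with constant probability. Up to the budget $n^\gamma$, no interaction rule improves the exponent of breadth-first search. Beyond it, a chain that selects walkers by their meetings with the group attains the optimal, strictly larger exponent. The impossibility results hold for all adaptive algorithms with unlimited computation.

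**Keywords** Local community detection · Multi-walker chain · Stochastic block model · Query complexity · Kesten–Stigum threshold

## 1 Introduction

A local community detection method receives a query node and tries to learn its community while reading a small part of the network. The usual tool is a random walk. Its weakness is that every step risks crossing the community boundary, so the information carried by the walker decays geometrically.

Bian, Ni, Cheng and Zhang [5] proposed a remedy, the multi-walker chain (MWC). Each walker restarts at the most probable positions of the others, and this feedback is meant to hold the group inside the community. Their experiments support the idea, but their theorems concern convergence and numerical error. The underlying question remains: how far can interaction overcome the decay, and how much of the network must the group see before it can?

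We answer this question for all interaction rules at once, in the sparse block model with two equal communities. Let $d$ be the mean degree, and let a fraction $(1-\lambda)/2$ of the edges cross the boundary. Both parameters are constants, with $0<\lambda<1$ and $d\lambda^2>1$. The *budget* is the number of adjacency lists read.

First, locality has its own threshold. Deciding better than chance whether a given node shares the community of the query takes a budget of $n^{\gamma+o(1)}$, where

$$\gamma=\min\Big\{1,\ \frac{\ln d}{2\ln(d\lambda^2)}\Big\}.\tag{1}$$

We have $\gamma<1$ exactly when $d\lambda^4>1$. In the range $d\lambda^4\le1<d\lambda^2$, the communities are efficiently detectable, but every algorithm needs a budget of $n^{1-o(1)}$. For $d=20$, this range consists of crossing fractions between about $0.264$ and $0.388$.

Second, we quantify the trapping effect. The *surplus* of a group is the number of its nodes inside the query's community minus the number outside. With budget $N=n^\nu$, $0<\nu<1$, the best surplus attainable with constant probability is $N\lambda^{t^*}n^{o(1)}$, where

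$$t^*=\begin{cases}\log_d N&\text{if }\nu\le\gamma,\\ \log_{d\lambda^4}(n/N)&\text{if }\nu>\gamma.\end{cases}\tag{2}$$

Thus the best group behaves as if each walker had taken $t^*$ unguided steps from the community. The first line is the depth of a breadth-first search. In the second line the depth decreases as the budget grows, because the walkers correct one another.

The exponent (1) has a simple explanation. Two searches of depth $t$ are joined by about $d^{2t}/n$ edges, and the communities of their starting nodes change this count by a relative amount $\lambda^{2t}$. The change exceeds the fluctuations when $(d\lambda^2)^{2t}\ge n$. The difficulty is to show that nothing does better. Once $\nu>1/2$, an algorithm can see polynomially many meetings and steer by them. Our main tool, Lemma 1, bounds all posterior correlations simultaneously. It shows that steering gains only a logarithmic factor per meeting and an arbitrarily small rate per step.

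## 2 Related work

**Single-walker models** Truncated walks [20], personalized PageRank [4] and heat kernel diffusion [13] are the standard local methods. Kloumann, Ugander and Kleinberg [14] study how to weight walk lengths in block models. These works analyze particular diffusions rather than all algorithms with a given budget.

**Multi-walker models** Alamgir and von Luxburg [3] constrain the distances between walkers, and MWC [5] couples the walkers through their restarts. Our impossibility results cover any implementation of either method within the stated budgets, including the partial updating of [5, Sect. 6]. Our matching chain uses a different interaction rule.

**Block models and sublinear algorithms** The threshold $d\lambda^2=1$ for detection from the whole graph was predicted in [8] and established in [15–17]. Collision counting goes back to Goldreich and Ron [10]. It underlies clustering oracles [9] and the recent noise-tolerant pair classifier of Kapralov and Kochetkova [12], whose exponents approach $1/2$ as the crossing fraction $\varepsilon$ tends to zero. Yoshida [22] and Chiplunkar et al. [7] prove lower bounds of the form $n^{1/2+\Omega(\varepsilon)}$ for related bounded-degree problems. To our knowledge, neither the exact exponent in the block model nor the threshold $d\lambda^4=1$ was known. Our test, which counts edges between two search frontiers, is a form of the sphere comparison of Abbe and Sandon [2].

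**Proof techniques** We use the branching coupling of Norros and Reittu [18], and we reveal extra parities in the spirit of the noisy parity problem of [7]. Information percolation [1,19] bounds mean squared correlations using squared edge strengths on a fixed observation graph. Lemma 1 plays this role for an adaptively chosen graph. It rests on Bonami's inequality [6], and its logarithmic loss resembles that in Fourier bounds for decision trees [21]. The growth rate $\sqrt d$ behind Lemma 3 is familiar from small subgraphs of spectral expanders [11].

## 3 Multi-walker strategies

### 3.1 Preliminaries

Let $n$ be even. Each node $u$ has a *spin* $\sigma_u=\pm1$, and the assignment is uniform among the balanced ones. Given the spins, each pair $\{u,v\}$ is independently an edge with probability

$$1-\exp\big(-d(1+\lambda\sigma_u\sigma_v)/n\big)=\bar p+\hat p\,\sigma_u\sigma_v.\tag{3}$$

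Here $\bar p\sim d/n$ and $\hat p\sim d\lambda/n$. This model is within total variation distance $o(1)$ of the version with probabilities $d(1\pm\lambda)/n$.

Throughout, $d$ and $\lambda\in(0,1)$ are fixed and known, and $d\lambda^2>1$. We put $a=d\lambda$ and $\sigma(A)=\sum_{u\in A}\sigma_u$. The notation $f\lesssim g$ means that $f\le(\log n)^Cg$ for large $n$, where $C$ depends only on fixed parameters. "With high probability" (w.h.p.) means with probability $1-o(1)$.

### 3.2 Strategies and tasks

A *probe* returns the adjacency list of a node. A node is *seen* if it is an input, has been probed, or has appeared in a list.

**Definition 1** A *strategy* with budget $N$ is a randomized adaptive algorithm that makes at most $N$ probes. It may probe unseen nodes, and its time and memory are unrestricted.

**Definition 2** In the *membership task*, the strategy receives two distinct nodes $q,v$, fixed independently of the graph, and guesses $\sigma_q\sigma_v$.

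**Definition 3** In the *trapping task*, the strategy receives a fixed query $q$ and returns a set $R$ of seen nodes. Its *surplus* is $\sigma_q\sigma(R)$.

For example, $R$ may be the set of final positions of the walkers, or the set of top-ranked nodes of a score vector.

## 4 Limits of interaction

### 4.1 Membership

**Theorem 1** *Fix $0<\nu<\gamma$. Every strategy with budget $n^\nu$ solves the membership task with probability at most $1/2+o(1)$. Moreover, its view is within total variation distance $o(1)$ of its view in the model with $\lambda=0$, which has no communities.*

*Proof* See Appendix A.1. □

### 4.2 Trapping

The next theorem also covers budgets at which the communities are detectable.

**Theorem 2** *Fix $0<\nu<1$ and $\epsilon>0$, and let $N=n^\nu$. For every strategy with budget $N$, w.h.p. the returned set satisfies*

$$|\sigma(R)|\le N\lambda^{t^*}n^{\epsilon}.$$

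*Proof* See Appendix A.2. □

## 5 Algorithm

Both of our algorithms use the following search.

**Algorithm 1: SPREAD**

**Input:** a seen, unprobed node $u$; a depth $s$

1. $V_0=\{u\}$.
2. For $j=0,\dots,s-1$, probe all of $V_j$, and let $V_{j+1}$ be the set of nodes thereby seen for the first time.
3. Return $V_s$.

For disjoint sets $A,F$ joined by $e(A,F)$ edges, define

$$\operatorname{score}(A,F)=e(A,F)-\bar p\,|A||F|.$$

**Testing membership** We spread from $q$ and then from $v$, both to depth $\lceil\frac12\log_{d\lambda^2}n\rceil$. We answer "same" with a probability that increases with the score of the two frontiers.

**Theorem 3** *If $d\lambda^4>1$, a strategy with budget $O(n^\gamma)$ solves the membership task with probability at least $1/2+c$ for large $n$, where $c=c(d,\lambda)>0$.*

*Proof* See Appendix A.3. □

**Keeping the group in the community** In each iteration of Algorithm 2, some members of the group send out new walkers. A family of new walkers is more likely to survive if it meets the rest of the group unusually often.

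**Algorithm 2: CHAIN**

**Input:** a query $q$; a size $N$; a number $r$ of iterations

1. $t_0=\lfloor\log_dN\rfloor$; $A=\mathrm{SPREAD}(q,t_0)$.
2. For $\tau=1,\dots,r$:
   - (a) Set $t_\tau=\lceil\log_{d\lambda^2}(n\lambda^{-2t_{\tau-1}}/N)\rceil$, $m=\lceil N/d^{t_\tau}\rceil$ and $\mu=N\lambda^{t_{\tau-1}}a^{t_\tau}/n$.
   - (b) Remove $m$ uniformly random nodes $u_1,\dots,u_m$ from $A$.
   - (c) For $i=1,\dots,m$ in turn, let $F_i=\mathrm{SPREAD}(u_i,t_\tau)$.
   - (d) Probe all of $A$. Keep each $F_i$ independently with probability $\frac12+\operatorname{score}(A,F_i)/(\mu\log^5n)$, truncated to $[0,1]$.
   - (e) Replace $A$ by the union of the kept sets.
3. Return $A$.

The algorithm returns the empty set if it runs out of nodes or budget.

**Theorem 4** *Fix $0<\nu<1$ and $\epsilon>0$, and let $N=n^\nu$. There is a constant $r$, equal to $0$ if $\nu\le\gamma$, with the following property. With probability at least $1-1/(d\lambda^2)-o(1)$, $\mathrm{CHAIN}(q,N/\log^3n,r)$ stays within budget $N$ and returns a set of surplus at least $N\lambda^{t^*}n^{-\epsilon}$.*

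*Proof* See Appendix A.4. □

**Complexity** Both algorithms probe only seen nodes. Their running time is nearly linear in the total length of the lists they read.

When $\gamma=1$, one can read the whole graph and compute a partition positively correlated with the spins [15,17]. After a random relabeling of the nodes, this gives a constant advantage in the membership task. Theorems 1 and 3 therefore imply the following.

**Corollary 1** *The infimum of the exponents $\nu$ for which budget $n^\nu$ gives a constant advantage in the membership task is $\gamma$. It is smaller than $1$ if and only if $d\lambda^4>1$.*

## 6 Conclusion

For two equal communities with constant parameters above the Kesten–Stigum threshold, we have determined the exponents of both membership testing and trapping. Interaction begins to improve the trapping exponent at the same budget at which membership becomes decidable. That budget is polynomially smaller than the network exactly when $d\lambda^4>1$. We have not determined the $n^{o(1)}$ factors or treated more than two communities. We also do not claim that the original MWC update attains the optimum.

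## Appendix A

We use two standard estimates.

**(E1)** Let $X_i\in[0,b]$ be adapted, and suppose that their conditional means always sum to at most $\mu$. Then $\Pr(\sum X_i\ge2\mu+bx)\le e^{-x}$. This follows from $e^y\le1+2y$ on $[0,1]$.

**(E2)** Let $Z_0=1$, and suppose that $\mathbb E[e^{\theta Z_{j+1}}\mid\text{past}]\le\exp(d(e^\theta-1)Z_j)$ for all $\theta\ge0$. Then $\mathbb E\exp(cZ_j/d^j)\le2$ for all $j$ and some $c=c(d)>0$. Indeed, conditioning on the previous generation changes a coefficient $y\le1$ of $Z_j/d^j$ into at most $y(1+yd^{-j})$, and the product of these factors converges.

### A.1 The proof of Theorem 1

Lemmas 1–4 hold for any budget $N=n^\nu$ with fixed $0<\nu<1$.

**Particles** Identify the nodes with pairs consisting of a *position* in $\{1,\dots,n/2\}$ and a spin, and let their names be a uniformly random permutation. We generate the answers to probes from a growing forest of *particles*. Each particle has an independent uniform position and a spin, and it *represents* the corresponding node. A root has a uniform spin. Expanding a particle creates a Poisson($d$) number of children, one at a time. Each child independently has the spin of its parent with probability $(1+\lambda)/2$.

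When $u$ is first probed, we expand the first particle that represents it. The list of $u$ consists of the previously probed nodes whose lists contain $u$, and the unprobed nodes $v\ne u$ represented by a child. The numbers of children representing the different nodes $v$ are independent Poisson variables with means $d(1+\lambda\sigma_u\sigma_v)/n$. Hence the lists have exactly the law (3).

To supply an input node, or the node behind an unseen name, we create roots until one represents an unseen node. Other newly seen nodes receive random unused names. We halt at $T=\lceil N\log n\rceil$ particles. The expected number created up to that point is $O(N)$, so the cap is reached with probability $o(1)$.

If a new particle $v$ has the position of an earlier particle, we join it by a *link* to the first such particle $u$, and we reveal the sign $\zeta_{uv}=\sigma_u\sigma_v$. The *record* consists of the forest, the positions, the link signs, the names and the coins of the strategy. It determines which particles represent the same node, and hence the entire run. Let $\mathbb P$ be the law just described. Let $\mathbb P_0$ be the law when the same strategy runs in the model with $\lambda=0$. Under $\mathbb P_0$, each link sign is a fresh fair coin.

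Let $H$ be the multigraph of tree edges and links. For an edge set $C$, let $\ell(C)$ and $j(C)$ count its tree edges and its links, and let $\partial C$ be its set of odd-degree particles. For a set $U$ of particles, put $\sigma^U=\prod_{u\in U}\sigma_u$ and

$$\pi(U)=\sum_{C:\,\partial C=U}\lambda^{\ell(C)}\prod_{\text{links }e\in C}\zeta_e.$$

The $\mathbb P$-probability of a record together with given particle spins is the $\mathbb P_0$-probability of the record times

$$2^{-|V(H)|}\prod_{\text{tree edges}}(1+\lambda\sigma_u\sigma_v)\prod_{\text{links}}(1+\zeta_{uv}\sigma_u\sigma_v).$$

Expanding and summing over the spins gives

$$\mathbb E[\sigma^U\phi]=\mathbb E_0[\pi(U)\phi]\tag{4}$$

whenever $U$ and the bounded variable $\phi$ are determined by the record. In particular, $\pi(\emptyset)$ is the likelihood ratio.

**Lemma 1** *Fix $\beta\in(\lambda^2,1)$. There are a number $w=O(\log n)$ with $w\ge1$ and a function $\Theta\ge1$ of the record with $\mathbb E_0\Theta=1+o(1)$ such that, for all $U$ simultaneously,*

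$$|\pi(U)|\le\Theta\sqrt{B(U)},\qquad B(U):=\sum_{C:\,\partial C=U}\beta^{\ell(C)}w^{j(C)}.$$

*Proof* Choose an integer $p$ of order $\log n$ such that $(\lambda^2/\beta)^p\le1/n$ and $2^{-p}\le1/n$. Put $w=4p$. As $H$ grows, consider

$$\Psi=\sum_U\big(\pi(U)^2/B(U)\big)^p,$$

with $0/0=0$. Note that $B(U)=0$ implies $\pi(U)=0$. Initially $\Psi=1$, and adding an isolated root does not change it.

Suppose that a child $v$ is attached by a tree edge $e$, before its position is drawn. The terms with $v\notin U$ are unchanged. For $v\in U$, the new values are $\lambda\pi(U\triangle e)$ and $\beta B(U\triangle e)$. Thus $\Psi$ is multiplied by $1+(\lambda^2/\beta)^p$.

Suppose that a link $e$ is added. The new values are

$$\pi(U)+\zeta_e\pi(U\triangle e)\qquad\text{and}\qquad B(U)+wB(U\triangle e).$$

Since $\binom{2p}{2i}\le\binom pi(2p)^i$, we have $\mathbb E_0(x+\zeta_ey)^{2p}\le(x^2+2py^2)^p$. A ratio of two sums of nonnegative terms is at most the largest ratio of corresponding terms. The conditional expectation of the new term for $U$ is therefore at most

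$$\Big(\frac{\pi(U)^2}{B(U)}\Big)^p+2^{-p}\Big(\frac{\pi(U\triangle e)^2}{B(U\triangle e)}\Big)^p.$$

Summing over $U$ shows that the conditional expectation of $\Psi$ grows by a factor of at most $1+2^{-p}$.

These bounds hold however the next edge is chosen. There are at most $2T\le n$ steps, so $\mathbb E_0\Psi\le(1+1/n)^n<3$ at the end. Take $\Theta=\max(1,\Psi)^{1/(2p)}$. Jensen's inequality gives $\mathbb E_0\Theta\le4^{1/(2p)}$. □

It remains to bound $B$, which depends only on $H$. Let $D_s(z)$ be the set of created descendants exactly $s$ generations below the particle $z$. Put $L=\log^3n$. A *trail* is a walk with no repeated edge. Link ends are counted with multiplicity.

**Lemma 2** *There are constants $\delta>0$ and $J$ such that, w.h.p. under $\mathbb P$, the following hold.*

- *(a) $|D_s(z)|\le Ld^s$ for all $z$ and $s$.*
- *(b) Each $D_s(z)$ carries at most $L(1+d^sN/n)$ link ends, and there are at most $L(1+N^2/n)$ link ends in total.*
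- *(c) Every trail with at most $\delta\log n$ tree edges has fewer than $J$ links.*
- *(d) The root representing $q$ and its descendants within $\delta\log n$ generations carry no link end.*

*Proof* When a particle is created, its potential descendants form a fresh Poisson branching process. By (E2) and a union bound over $z,s\le T$, w.h.p. all $|D_s(z)|$ are at most $Cd^s\log n$. This gives (a). Below, we count only steps at which this sharper bound holds.

A new particle makes a link with conditional probability at most $2T/n$. It links to any specified earlier particle with conditional probability at most $2/n$. Hence the conditional means of the number of link ends added to $D_s(z)$ sum to $O(d^sT\log n/n)$. For all link ends they sum to $O(T^2/n)$. Now (E1) and a union bound give (b).

Choose $\delta$ so that $d^{2\delta\log n}=n^{(1-\nu)/2}$. Call a descendant *near* if it is at most $\delta\log n$ generations below, and count a particle as its own near descendant. Every particle has at most $D$ near descendants, where $D\lesssim n^{(1-\nu)/4}$. The expected number of link ends in (d) is $O(DT/n)=o(1)$.

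If (c) fails, consider $J$ consecutive links of an offending trail. Between two consecutive links, the trail follows a tree path whose ends are near descendants of its top particle. Describe the top by its creation index, and describe each end by its creation rank among the near descendants of the top. Describe the two outermost link ends by their creation indices. There are at most $T^{J+1}D^{2J}$ descriptions.

Fix a description. Whether a new particle fits it is known before the position of that particle is drawn. The $J$ links must be made by distinct particles, and each is made with conditional probability at most $2/n$. So (c) fails with probability at most $o(1)+T(2TD^2/n)^J$. This is $o(1)$ when $J>2/(1-\nu)$. □

Fix constants $\lambda^2<\beta<\beta_1<\beta_2<1$ with $\beta_1>d^{-1/2}$, and set

$$\kappa=\log_d(d\beta_2^2)\in(0,1),\qquad M=\min\{N,(n/N)^{1/\kappa}\},\qquad h=M^\kappa.\tag{5}$$

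Then $Nh\le n$. A forest obtained by deleting tree edges is *admissible* if each component has at most $LM$ particles and at most $L(1+MN/n)$ link ends. When $M=N$ and (b) holds, the original forest is admissible.

For a forest obtained by deleting tree edges, let $H'$ consist of that forest and all links. Let $K(u,v)$ be the sum of $\beta_1^\ell w^j$ over the trails from $u$ to $v$ in $H'$, including the empty trail when $u=v$.

**Lemma 3** *Suppose that (a)–(c) hold and the forest is admissible. Let $Y$ contain at most two particles from each component, let $z\ge0$, and put $f=\mathbf 1_Y+z\mathbf 1$. Then*

$$f^\top Kf\lesssim|Y|+z^2Nh.$$

*In particular, $K(u,v)\lesssim1$ and $\sum_{u,v}K(u,v)\lesssim Nh$.*

*Proof* Let $A_s(u,x)=1$ if $x$ is the $s$th ancestor of $u$ in the admissible forest, and let $A_s(u,x)=0$ otherwise. Put $\Gamma=\sum_{s\ge0}\beta_2^sA_s$. If $u$ and $v$ are at tree distance $\ell$, their lowest common ancestor shows that $(\Gamma\Gamma^\top)(u,v)\ge\beta_2^\ell$.

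Each row of $A_s$ has at most one nonzero entry, so $\|A_s\|^2$ is its largest column sum. By (a) and admissibility,

$$\|\Gamma\|\le\sum_s\beta_2^s\sqrt{L\min(d^s,M)}\lesssim\sqrt h.$$

Let $\Gamma_*$ have one copy of row $u$ of $\Gamma$ for each link end at $u$. The same argument with (b) gives

$$\|\Gamma_*\|\le\sum_s\beta_2^s\sqrt{L\big(1+\min(d^s,M)N/n\big)}\lesssim1+\sqrt{Nh/n}\lesssim1.$$

Thus $\|\Gamma_*\|^2\le Q$ for a fixed power $Q$ of $\log n$.

Let $\Sigma$ be the permutation matrix that exchanges the two ends of each link. A trail is determined by its endpoints and its sequence of oriented links. So the sum of $\beta_2^\ell$ over the trails with exactly $j$ links is entrywise at most $\Gamma(\Gamma_*^\top\Sigma\Gamma_*)^j\Gamma^\top$. It follows that

$$\sum_{\text{trails }u\to v}f(u)f(v)\,\beta_2^\ell(2Q)^{-j}\le2\|\Gamma^\top f\|^2.$$

By (c), every trail has $j\le J(1+\ell/\lfloor\delta\log n\rfloor)$. For large $n$ this implies $(2Qw)^j\le(2Qw)^J(\beta_2/\beta_1)^\ell$. Hence $f^\top Kf\lesssim\|\Gamma^\top f\|^2$.

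Finally, $\|\Gamma^\top\mathbf 1\|^2\le T\|\Gamma\|^2\lesssim Nh$. The rows of $\Gamma$ have bounded norm, and rows from different components are orthogonal, so $\|\Gamma^\top\mathbf 1_Y\|^2=O(|Y|)$. The last two assertions are the cases $Y=\{u,v\}$, $z=0$ and $Y=\emptyset$, $z=1$. □

Let $\operatorname{cyc}(H')$ be the sum of $\beta^\ell w^j$ over the cycles of $H'$. To *isolate* a particle means to delete its tree edges.

**Lemma 4** *The following hold w.h.p. under $\mathbb P$.*

- *(i) If $\nu(1+\kappa)<1$, then $\operatorname{cyc}(H)\le1/\log n$.*
- *(ii) For a given $m\ge1$, every set of at most $m$ particles whose isolation leaves an admissible forest gives $\operatorname{cyc}(H')\lesssim m$.*

*Proof* Fix in advance a set of creation indices to be isolated, and follow the growth of $H'$. A new link $uv$ increases $\operatorname{cyc}(H')$ by at most $wK(u,v)$, with $K$ evaluated just before the link is added. Count this increment only if (a)–(c) and admissibility hold at that moment. If these conditions hold at the end, they hold at all earlier times, and then every increment is counted.

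By Lemma 3, each counted increment is $\lesssim1$. The entries of $K$ increase with time. Applying Lemma 3 at the last counted step shows that the conditional means of the counted increments sum to at most

$$\frac{2w}{n}\sum_{u,v}K(u,v)\lesssim\frac{Nh}{n}\le1.$$

In case (i), $M=N$ and $Nh/n=n^{\nu(1+\kappa)-1}$. Markov's inequality, with no particle isolated, proves the claim. For (ii), apply (E1) with $x=2(m+1)\log n$, and take a union bound over the at most $(T+1)^m$ sets of indices. □

*Proof of Theorem 1* As $\beta_2$ decreases to $\max(\lambda^2,d^{-1/2})$, the number $1+\kappa$ decreases to $1/\gamma$. We can therefore choose the constants so that $\nu(1+\kappa)<1$. Take $H'=H$. Let $\mathcal G$ be the event that the cap is not reached and the conclusions of Lemmas 2 and 4(i) hold. It is determined by the record, and $\mathbb P(\mathcal G)=1-o(1)$.

Every edge set decomposes into edge-disjoint cycles and paths, such that each odd-degree particle ends exactly one path and no other particle ends one. On $\mathcal G$ this gives

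$$B(\emptyset)\le e^{1/\log n},\qquad B(\{u,v\})\le e^{1/\log n}\sum_{\text{trails }u\to v}\beta^\ell w^j.\tag{6}$$

The inputs $q$ and $v$ are represented by different roots, so every trail between them uses a link. By (d), it has at least $\delta\log n$ tree edges. Lemma 3 now gives $B(\{q,v\})\lesssim(\beta/\beta_1)^{\delta\log n}$, which is polynomially small. For any guess $g=\pm1$, Eq. (4) and Lemma 1 yield

$$\mathbb E[g\sigma_q\sigma_v]\le\mathbb P(\mathcal G^c)+\mathbb E_0\big[\mathbf 1_{\mathcal G}\Theta\sqrt{B(\{q,v\})}\big]=o(1).$$

The total variation distance between the two laws of the record is

$$\mathbb E_0(\pi(\emptyset)-1)_+\le\mathbb P(\mathcal G^c)+\mathbb E_0\big[\Theta e^{1/\log n}-1\big]=o(1).\qquad\square$$

### A.2 The proof of Theorem 2

Identify each node of $R$ with the first particle representing it. Then $R$ is determined by the record.

**Case 1: $d\lambda^4\le1$.** Choose $\beta$ close to $\lambda^2$, and choose $\beta_1,\beta_2$ close to $d^{-1/2}$. Then $\kappa$ is as small as we wish, so we may assume $\nu(1+\kappa)<1$. Since $d\lambda^2>1$, we may also assume $\beta_1<\sqrt\beta$. We use the event $\mathcal G$ above.

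Let $P_\ell(u,v)$ be the sum of $w^j$ over the trails from $u$ to $v$ with $\ell$ tree edges. Each entry is either zero or at least one. By Lemma 3, the entries sum to $\lesssim Nh\beta_1^{-\ell}$. These two facts and the Cauchy–Schwarz inequality give

$$\sum_{u,v}\sqrt{P_\ell(u,v)}\lesssim h\min\big(N\beta_1^{-\ell},\,N^{3/2}\beta_1^{-\ell/2}\big).$$

By (4), (6) and Lemma 1,

$$\mathbb E[\sigma(R)^2\mathbf 1_{\mathcal G}]\lesssim h\sum_{\ell\ge0}\beta^{\ell/2}\min\big(N\beta_1^{-\ell},\,N^{3/2}\beta_1^{-\ell/2}\big).$$

Since $\beta<\beta_1<\sqrt\beta$, the summands increase geometrically up to $\ell_0=\log_{1/\beta_1}N$ and then decrease geometrically. The right side is thus $O(hN^2\beta^{\ell_0/2})$. For constants close enough to their limits, this is at most $N^2\lambda^{2\log_dN}n^\epsilon$. Markov's inequality completes this case.

**Case 2: $d\lambda^4>1$.** Choose $\beta_2$ close to $\lambda^2$, and put $m=N/M$.

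We first construct an admissible forest, assuming the conclusions of Lemma 2. If $M=N$, we delete nothing. Otherwise $N^{1+\kappa}>n$, and so $N^2>n$. Give each particle weight $1$, plus $n/N$ for each link end it carries. By (b), the total weight is $\lesssim N$.

Repeatedly mark a deepest particle whose remaining subtree has weight greater than $M$, and set that subtree aside. This makes $\lesssim m$ marks. Close the marked set under lowest common ancestors, which at most doubles its size, and isolate all marked particles. Every unmarked component has weight at most $M$, and every marked particle carries at most $L(1+N/n)$ link ends by (b). Thus the forest is admissible.

Let $E_0$ be the set of deleted edges, and let $Y$ be the set of their endpoints. By (a), $|E_0|,|Y|\lesssim m$. An unmarked component has at most one deleted edge going up. It also has at most one going down, since otherwise it would contain the lowest common ancestor of two marked particles. So $Y$ meets each component in at most two particles.

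Let $0<z\le1$ and $f=\mathbf 1_Y+z\mathbf 1$. Split an edge set $C$ into $C\cap E_0$ and $C'=C\setminus E_0$. The sets $\partial C$ and $\partial C'$ agree outside $Y$, so $z^{|\partial C|}\le\prod_{u\in\partial C'}f(u)$. Decomposing $C'$ into cycles and paths gives

$$\sum_Uz^{|U|}B(U)\le2^{|E_0|}\exp\big(\operatorname{cyc}(H')+f^\top Kf\big).$$

Take $z=(Mh)^{-1/2}$, so that $z^2Nh=m$. By Lemmas 2, 3 and 4(ii), there is a fixed power $Q_1$ of $\log n$ such that the event

$$\mathcal G_1=\Big\{\sum_Uz^{|U|}B(U)\le e^{Q_1m}\Big\}$$

has $\mathbb P$-probability $1-o(1)$. This event is determined by the record.

For real $\theta$ we have

$$e^{\theta\sigma(R)}=(\cosh\theta)^{|R|}\sum_{U\subseteq R}(\tanh\theta)^{|U|}\sigma^U.$$

Equation (4), Lemma 1 and the Cauchy–Schwarz inequality therefore give

$$\begin{aligned}\mathbb E[e^{\theta\sigma(R)}\mathbf 1_{\mathcal G_1}]&\le e^{T\theta^2/2}\,\mathbb E_0\Big[\Theta\mathbf 1_{\mathcal G_1}\sum_U|\theta|^{|U|}\sqrt{B(U)}\Big]\\&\le2e^{T\theta^2/2}\,(1+\theta^2/z)^{T/2}\,e^{Q_1m/2}.\end{aligned}$$

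For $\theta=\pm\sqrt{z/M}$, the logarithm of the right side is $\lesssim m$. By Markov's inequality, w.h.p.

$$|\sigma(R)|\lesssim m\sqrt{M/z}=N(h/M)^{1/4}=N\beta_2^{(\log_dM)/2}.$$

As $\beta_2$ decreases to $\lambda^2$, the ratio $(\log_dM)/t^*$ tends to $1$. This proves the theorem. □

### A.3 The proof of Theorem 3

From now on we condition on all spins. Given the history, the pairs of unprobed nodes are still independently edges, with the probabilities (3).

Let $Z$ be the current set of seen nodes. Suppose that we probe a set $V\subseteq Z$ of unprobed nodes, and let $V'$ be the set of newly seen nodes. Each unseen node of spin $\pm1$ joins $V'$ independently, with probability

$$\varphi_\pm=1-\exp\big(-(d|V|\pm a\sigma(V))/n\big).$$

Thus the conditional mean of $|V'|$ and the conditional variance of $\sigma(V')$ are at most $d|V|$. The conditional mean of $\sigma(V')$ is

$$\frac{n-|Z|}2(\varphi_+-\varphi_-)-\frac{\sigma(Z)}2(\varphi_++\varphi_-)=a\sigma(V)+O\Big(\frac{|Z||\sigma(V)|+|\sigma(Z)||V|}{n}\Big).\tag{7}$$

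**Lemma 5** *Each call $\mathrm{SPREAD}(u,s)$ defines a variable $\xi$ with conditional mean zero and conditional variance at most $1/(d\lambda^2-1)$, with the following property. Fix $\eta>0$, and suppose that at the start of the call*

$$|Z|\le n^{1-\eta},\qquad d^s\le n^{1-\eta},\qquad|\sigma(Z)|\le n^{1-\eta}\lambda^s.$$

*Then, with conditional probability at least $1-n^{-3}$, we have $|V_j|\le d^j\log^2n$ and $|\sigma(V_j)|\le a^j\log^2n$ for all $j\le s$, and*

$$|\sigma(V_s)/a^s-\sigma_u-\xi|\le n^{-\eta/2}.$$

*Proof* Let $\rho_j$ be $\sigma(V_j)$ minus its conditional mean given the preceding levels. Put $\xi=\sum_{j=1}^s\rho_j/a^j$. Its variance is at most $\sum_{j\ge1}(d/a^2)^j=1/(d\lambda^2-1)$.

By (E2) and Bernstein's inequality, with probability at least $1-n^{-3}$ we have $|V_j|\le Cd^j\log n$ and $|\rho_j|\le Cd^{j/2}\log n$ for all $j\le s$. Since $a>\sqrt d$, all partial sums of $\xi$ are then $O(\log n)$.

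Suppose that the bound on $|\sigma(V_i)|$ holds for $i\le j$. The current seen set then has size $\lesssim n^{1-\eta}$ and absolute spin sum $\lesssim n^{1-\eta}\lambda^s$. The error term in (7) is therefore $\lesssim n^{-\eta}(a^j+\lambda^sd^j)\lesssim n^{-\eta}a^j$. After normalization, the $O(\log n)$ errors sum to at most $n^{-\eta/2}$. This proves both the induction step and the last assertion. □

*Proof of Theorem 3* Let $s=\lceil\frac12\log_{d\lambda^2}n\rceil$, so that $d^s=O(n^\gamma)$. Compute $A=\mathrm{SPREAD}(q,s)$ and then $F=\mathrm{SPREAD}(v,s)$. The node $v$ is seen from the start, so the first call does not probe it. Take $\eta=(1-\gamma)/2$. Lemma 5 applies to the first call, and its conclusions imply its hypotheses for the second. Let $\xi,\xi'$ be the two resulting variables.

The sets $A$ and $F$ are disjoint and unprobed. Given them, the score has mean $\hat p\,\sigma(A)\sigma(F)$ and variance at most $2d|A||F|/n$. Probe $A$, and put $X=\operatorname{score}(A,F)/(\hat pa^{2s})$. Let $\rho$ be $X$ minus its conditional mean. Then $\mathbb E\rho^2=O(nd^{2s}/a^{4s})=O(1)$.

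Define $X'=(\sigma_q+\xi)(\sigma_v+\xi')+\rho$. By Lemma 5, $X-X'\to0$ in probability. Successive conditioning gives $\mathbb E[X'\sigma_q\sigma_v]=1$ and $\mathbb EX'^2\le C$ for a constant $C$.

Let $[x]$ denote the truncation of $x$ to $[-2C,2C]$. Since $|x-[x]|\le x^2/(2C)$, we obtain $\mathbb E\big([X]\sigma_q\sigma_v\big)\ge1/2-o(1)$. Answer "same" with probability $1/2+[X]/(4C)$. The answer is correct with probability at least $1/2+1/(8C)-o(1)$.

The expected number of probes is $O(d^s)$. Aborting at a sufficiently large constant multiple of this number preserves a constant advantage. □

### A.4 The proof of Theorem 4

In this proof, $N=n^\nu/\log^3n$ denotes the size passed to CHAIN. This changes $N\lambda^{t^*}$ by a factor $n^{o(1)}$. By symmetry, assume that $\sigma_q=1$. We show that after iteration $\tau$,

$$|A|\le2N\log^2n,\qquad N\lambda^{t_\tau}\lesssim\sigma(A)\le2N\lambda^{t_\tau}\log^2n,\qquad|Z|\lesssim N,\qquad|\sigma(Z)|\lesssim N\lambda^{t_\tau}.\tag{8}$$

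We apply Lemma 5 with $\eta=(1-\nu)/2$. For the first search, Cantelli's inequality gives $1+\xi\ge1/\log n$ with probability at least $1-1/(d\lambda^2)-o(1)$. Together with Lemma 5, this establishes (8) for $\tau=0$ and proves the theorem when $\nu\le\gamma$.

Let $\nu>\gamma$, so that $d\lambda^4>1$. Up to $o(1)$, the ratio $t_\tau/\log n$ evolves by an affine map with slope $\ln(\lambda^{-2})/\ln(d\lambda^2)\in(0,1)$ and fixed point $t^*/\log n$. It starts strictly above that point. Each fixed iteration therefore lowers $t_\tau$ by a positive constant times $\log n$, and a constant $r$ gives $\lambda^{t_r}\ge\lambda^{t^*}n^{-\epsilon/2}$. It remains to show that an iteration preserves (8) w.h.p.

Write $t=t_{\tau-1}$ and $s=t_\tau$. The definition of $s$ gives

$$N\lambda^{2t}(d\lambda^2)^s\ge n,\qquad\text{and hence}\qquad1\le Nd^s/n\le\mu^2.\tag{9}$$

The number $m$ is at least a positive power of $n$. By (9), it is polynomially smaller than $N\lambda^t$. Removing $u_1,\dots,u_m$ thus changes $\sigma(A)$ by a factor $1+o(1)$.

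Apply Lemma 5 to the $m$ searches in turn. As long as its conclusions hold, the searches together add $\lesssim N$ seen nodes, with absolute spin sum $\lesssim ma^s\lesssim N\lambda^s$. Its hypotheses therefore persist, and w.h.p. its conclusions hold for all the searches. Put $W_i=\sigma(F_i)/a^s$. Then

$$W_i=\sigma_{u_i}+\xi_i+O(n^{-\eta/2}),\qquad|W_i|\le\log^2n.$$

The sum $\sum\sigma_{u_i}$ has nonnegative mean and variance at most $m$. The sums $\sum\xi_i$ and $\sum\sigma_{u_i}\xi_i$ are martingales of variance $O(m)$. By Chebyshev's inequality, w.h.p. $\sum W_i\ge-mn^{-c}$ for some constant $c>0$, and $\sum\sigma_{u_i}W_i=(1+o(1))m$. The latter implies $\sum W_i^2\ge m/2$ by the Cauchy–Schwarz inequality.

Now condition on all the searches. The sets $A,F_1,\dots,F_m$ are disjoint and unprobed, so the $m$ scores are independent. The $i$th score has mean $\hat p\,\sigma(A)a^sW_i=O(\mu\log^4n)$. By (9), its variance is $O(\mu^2\log^4n)$ and $\mu\ge1$. Bernstein's inequality shows that the truncation in step (d) is active with probability smaller than any fixed power of $1/n$. The sets $F_i$ are therefore kept independently, with probabilities

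$$\frac12+bW_i+O(n^{-2}),\qquad b=\frac{\hat p\,\sigma(A)a^s}{\mu\log^5n}\gtrsim1.$$

The sum of $W_i$ over the kept sets has mean

$$\tfrac12\sum W_i+b\sum W_i^2+o(1)\gtrsim m$$

and variance at most $m\log^4n$. Hence w.h.p. the new group has spin sum $\gtrsim ma^s\ge N\lambda^s$. The upper bounds on its size and spin sum follow from $md^s\le2N$.

Finally, probing the old group reveals further nodes. By (7) and the mean and variance bounds preceding it, w.h.p. their number is $\lesssim N$ and their absolute spin sum is $\lesssim N\lambda^s+\sqrt N$. Since $s\le\log_dN$ and $d\lambda^2>1$, we have $\sqrt N\le N\lambda^s$. This restores (8).

On these events, the first search and each iteration use $O(N\log^2n)$ probes. The total is $o(n^\nu)$, which is within the budget. □

## References

1. Abbe E, Boix-Adserà E (2020) An information-percolation bound for spin synchronization on general graphs. *Ann Appl Probab* 30
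2. Abbe E, Sandon C (2015) Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. In: *FOCS*
3. Alamgir M, von Luxburg U (2010) Multi-agent random walks for local clustering on graphs. In: *ICDM*
4. Andersen R, Chung F, Lang K (2006) Local graph partitioning using PageRank vectors. In: *FOCS*
5. Bian Y, Ni J, Cheng W, Zhang X (2018) The multi-walker chain and its application in local community detection. *Knowl Inf Syst*, published online
6. Bonami A (1970) Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann Inst Fourier* 20
7. Chiplunkar A, Kapralov M, Khanna S, Mousavifar A, Peres Y (2018) Testing graph clusterability: algorithms and lower bounds. In: *FOCS*
8. Decelle A, Krzakala F, Moore C, Zdeborová L (2011) Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Phys Rev E* 84:066106
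9. Gluch G, Kapralov M, Lattanzi S, Mousavifar A, Sohler C (2021) Spectral clustering oracles in sublinear time. In: *SODA*
10. Goldreich O, Ron D (2000) On testing expansion in bounded-degree graphs. *ECCC* TR00-020
11. Hsieh J-T, McKenzie T, Mohanty S, Paredes P (2024) Explicit two-sided unique-neighbor expanders. In: *STOC*
12. Kapralov M, Kochetkova E (2026) Sublinear time clustering: taming random walks in arbitrary noise. arXiv:2612.37239
13. Kloster K, Gleich DF (2014) Heat kernel based community detection. In: *KDD*
14. Kloumann IM, Ugander J, Kleinberg J (2017) Block models and personalized PageRank. *Proc Natl Acad Sci* 114
15. Massoulié L (2014) Community detection thresholds and the weak Ramanujan property. In: *STOC*
16. Mossel E, Neeman J, Sly A (2015) Reconstruction and estimation in the planted partition model. *Probab Theory Relat Fields* 162
17. Mossel E, Neeman J, Sly A (2018) A proof of the block model threshold conjecture. *Combinatorica* 38
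18. Norros I, Reittu H (2006) On a conditionally Poissonian graph process. *Adv Appl Probab* 38
19. Polyanskiy Y, Wu Y (2020) Application of the information-percolation method to reconstruction problems on graphs. *Math Stat Learn* 2
20. Spielman DA, Teng S-H (2013) A local clustering algorithm for massive graphs and its application to nearly linear time graph partitioning. *SIAM J Comput* 42
21. Tal A (2020) Towards optimal separations between quantum and randomized query complexities. In: *FOCS*
22. Yoshida Y (2011) Lower bounds on query complexity for testing bounded-degree CSPs. In: *CCC*
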